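# The Exact Path Elimination Window for the Maximum-Likelihood Sequential-Search Decoding Algorithm for Random Binary Convolutional Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shieh, Chen and Han proposed to speed up the maximum-likelihood sequential decoding algorithm (MLSDA) by deleting any top path that lags $\Delta$ or more levels behind the deepest expanded node. Their analysis and its later versions give windows $\Delta$ that are sufficient for negligible performance loss. In this work, the window that is necessary and sufficient is determined to first order in the constraint length.

We consider random time-varying binary convolutional codes on any binary-input symmetric memoryless channel with finite log-likelihood ratios, at any rate $R$ below capacity. The memory order $m$ tends to infinity, $\Delta/(m+1)$ tends to $\kappa>0$, and the message length is superlinear and subexponential in $m$. We prove that the error exponent of the ensemble is exactly $\min\{E_c(R),\kappa E_*(R)\}$, where $E_c$ is Viterbi's exponent and $E_*$ is given by a single-letter formula. The additional error is thus exponentially smaller than the maximum-likelihood error if $\kappa>E_c/E_*$, and exponentially larger if $\kappa<E_c/E_*$. Between the cutoff rate and capacity, the same threshold holds for all but a vanishing fraction of the individual codes. On the Gaussian channel at the cutoff rate, numerical evaluation shows that 2.40 and 1.39 constraint lengths suffice for rates one-half and one-third, against the previously reported 3 and 1.7.

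**Index Terms**

Sequential decoding, maximum-likelihood, early elimination, random coding, error exponent

## I. Introduction

The Viterbi algorithm [5] decodes a convolutional code optimally, at a cost that is exponential in the constraint length. Practical decoders also limit how far into the past a decision may be revised. Forney [6] showed how to size such a limit: the error that it adds should have a larger exponent than the error of maximum-likelihood (ML) decoding. Backsearch limits for sequential decoders have been studied in a similar way (see [8]).

Han, Chen and Wu [4] replaced the Fano metric of sequential decoding by a nonnegative metric, so that a priority-first search of the trellis returns an ML codeword. This is the MLSDA. To lower its complexity, Shieh, Chen and Han [1] introduced *early elimination*, which discards the top path whenever it ends at least $\Delta$ levels behind the deepest node expanded so far. Applying Forney's criterion to binary symmetric channels (BSCs) near the cutoff rate, they obtained windows of 2.00 and 1.00 constraint lengths for rates 1/2 and 1/3. Shieh's dissertation [3] later reported 2.2 for rate 1/2 on the BSC. The journal paper of Shieh, Chen, Han and Wu [2] reported 3 and 1.7 for the two rates on the additive white Gaussian noise (AWGN) channel. These are all sufficient conditions, and we know of no matching necessary condition.

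In this paper, the exponent of the early-elimination error is found exactly. The channel is binary-input, symmetric and memoryless with finite log-likelihood ratios. The codes are random and time-varying, and the memory order grows as specified in (3) below. Three results are proved.

1. A finite-length bound holds with a new exponent $E_*(R)$ (Theorem 1). At every rate below capacity, $E_*(R)$ is strictly larger than the exponent obtained with the customary choice of Gallager's parameters.
2. For windows below $E_c(R)/E_*(R)$ constraint lengths, the algorithm errs with exactly this exponent (Theorems 2 and 3). This ratio is therefore the critical window of the ensemble.
3. From the cutoff rate up to capacity, the ratio is also the critical window of all but a vanishing fraction of the codes.

Two difficulties arise in the converse. A competitor with a small metric need not harm the correct path, since it may itself be eliminated first. Also, competitors in a trellis merge with one another, and so are more strongly correlated than in a tree. We meet the first difficulty by finding a competitor that beats the correct path at every intermediate level. For the second, we show that merging is harmless whenever the elimination error dominates the ML error.

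Several of our tools are borrowed. The upper bound nests two applications of Gallager's technique [7]. This two-stage structure is that of Derrida's generalized random energy model [11], which Merhav [12] applied to hierarchical codes. Strengthening a weak second-moment estimate by a concentration inequality is an idea of Frieze [13].

Section II fixes the model. Section III gives two deterministic properties of the algorithm. Section IV derives the exact window, Section V evaluates it, and Section VI concludes. Logarithms are natural unless bits are specified.

## II. Preliminaries

### A. System Model

Let $k$-bit blocks $u_1,\dots,u_L$ be chosen independently and uniformly, and put $u_t=0$ for all other $t$. Branch $t$ of the trellis, $1\le t\le L+m$, joins level $t-1$ to level $t$. It carries the $n$-bit label
$$\sum_{j=0}^m u_{t-j}G_{t,j},$$
where $m\ge1$ and the $G_{t,j}$ are independent uniform binary $k\times n$ matrices. We write $G_t=(G_{t,0},\dots,G_{t,m})$ and $R=(k/n)\log 2$. The state at level $t$ is $(u_t,\dots,u_{t-m+1})$, and the *register content* on branch $t$ is $(u_t,\dots,u_{t-m})$. A nonzero register content has a uniform label, and two distinct nonzero contents have independent labels. Different branch positions use independent matrices.

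The channel is binary-input, output-symmetric and memoryless, with capacity $C$, and $0<R<C$. Its log-likelihood ratio $Z$ given input 0 is assumed to be finite almost surely. The law $P$ of $Z$ satisfies $P(-dz)=e^{-z}P(dz)$, and $P(Z<0)>0$. Put $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. The MLSDA metric of a code bit $x$ at a position with log-likelihood ratio $z$ is
$$\mu(0,z)=z^-,\qquad \mu(1,z)=z^+ .$$
The metric of a path is the sum over its bits. The complete paths of least metric are the ML paths [4].

By linearity and symmetry, we may take the transmitted path to be the zero path and the ratios $z_j$ to be independent with law $P$. Our arguments hold for every way of breaking ties, so this loses no generality. Let $M(t)$ be the metric of the zero path up to level $t$.

For a given code, $P_{e,c}$ is the block error probability of ML decoding and $P_e$ is that of the MLSDA with early elimination. The additional error is $P_{e,E}\triangleq P_e-P_{e,c}\ge0$. A bar denotes the average over the ensemble.

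### B. Random Coding Exponent of Maximum-Likelihood Decoding

Gallager's function for uniform inputs is
$$E_0(\rho)=-\log \mathbb E\left[\frac{2^{-\rho}\,(1+e^{-|Z|/(1+\rho)})^{1+\rho}}{1+e^{-|Z|}}\right].\tag{1}$$
It is increasing and concave, with $E_0(0)=0$ and $E_0'(0)=C$. The cutoff rate is $R_0=E_0(1)$. Define
$$\rho_R\triangleq\max\{\rho\in[0,1]:E_0(\rho)\ge\rho R\},\qquad E_c(R)\triangleq E_0(\rho_R).\tag{2}$$
If $R\ge R_0$, then $E_0(\rho_R)=\rho_RR$, $E_0'(\rho_R)<R$, and $E_0(\rho)<\rho R$ for all $\rho>\rho_R$.

All limits below are taken with $n$, $k$ and the channel fixed, and
$$m\to\infty,\qquad \frac{\Delta}{m+1}\to\kappa\in(0,\infty),\qquad \frac Lm\to\infty,\qquad \frac{\log L}{m}\to0.\tag{3}$$
The following facts are classical [5], [6]:
$$\overline{P_{e,c}}=e^{-nmE_c(R)+o(m)},\tag{4}$$
$$P_{e,c}\ge e^{-nmE_c(R)-o(m)}\quad\text{for every code, if }R\ge R_0.\tag{5}$$

We recall the reasons, since our output alphabet is general. At most $e^{nR(T-m)}$ paths leave the zero state at a given level and first return to it after $T$ branches. Gallager's bound with $\rho=\rho_R$ limits their contribution to $e^{-nmE_c(R)}$. Summing over the start and the length gives the upper bound in (4).

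For (5), reveal all but $T-m$ consecutive input blocks to the decoder. What remains is a block code of length $nT$ and rate $R(T-m)/T$. The sphere-packing bound [9], [10] states that codes of length $N$ whose rates tend to $E_0'(\rho)$ have error probability at least $\exp\{-N[E_0(\rho)-\rho E_0'(\rho)]-o(N)\}$. Taking $\rho=\rho_R$ and $T\sim mR/(R-E_0'(\rho_R))$ gives (5).

For $R<R_0$, consider one path with a single nonzero input block. By Cramér's theorem, it beats the zero path with ensemble probability $e^{-nmR_0+o(m)}$. This completes (4).

## III. Two Properties of the Early Elimination Scheme

Let $\Delta\ge1$. The algorithm of [1] starts with the root in the Open Stack and $\ell_{\max}=0$. It repeatedly removes the *top path*, which is a path of least metric in the Open Stack, and treats it as follows.

- If the path ends at level $L+m$, it is output.
- Otherwise, if its level is at most $\ell_{\max}-\Delta$, it is *eliminated*.
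- Otherwise it is *expanded*. Its end node is closed, and $\ell_{\max}$ is raised to its level if necessary. Its successors that end at unclosed nodes enter the Open Stack. Of two stack paths with the same end node, only one of least metric is kept.

Since metrics are nonnegative, three facts are immediate.

**(P1)** The metrics of successive top paths are nondecreasing.

**(P2)** Suppose that a path is expanded and that one of its successors has metric $d$ and end node $\nu$. Then either $\nu$ was expanded earlier with metric at most $d$, or the Open Stack now holds a path to $\nu$ of metric at most $d$. In the latter case it continues to do so until such a path becomes the top path.

**(P3)** Every proper prefix of a stack path has been expanded.

The first lemma gives a necessary condition for a loss against ML decoding.

**Lemma 1.** *Suppose that the zero path is an ML path and the output is not. Then there are levels $i<\ell$ and a path from the zero state at level $i$ to level $\ell+\Delta$ that never revisits the zero state and has metric at most $M(\ell)-M(i)$.*

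*Proof.* Since the zero path is ML, $M(t)$ is the least metric of any path to the zero state at level $t$. Let $\ell-1$ be the largest level $t$ at which the zero state is expanded with metric $M(t)$. Level 0 qualifies.

By (P2) and maximality, the Open Stack then holds a path to the zero state at level $\ell$ with metric $M(\ell)$. This is less than the metric of the output, so such a path becomes the top path. It is neither output nor expanded, and hence it is eliminated. By (P1) and (P3), some path to level $\ell+\Delta$ with metric at most $M(\ell)$ was expanded before that moment.

Let $i$ be the last level at which this path is in the zero state. If $i\ge\ell$, its prefix up to level $i$ was expanded with metric at most $M(\ell)\le M(i)$, and so with metric exactly $M(i)$. This contradicts maximality. Thus $i<\ell$. The prefix has metric at least $M(i)$, so the remainder has metric at most $M(\ell)-M(i)$. ∎

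The second lemma gives a sufficient condition for an error, whatever the other paths do.

**Lemma 2.** *Let $i<\ell$ and $\ell+\Delta\le L$. Suppose that a path leaves the zero state at level $i$, and that its metric $\tilde\mu(t)$ from level $i$ to level $t$ satisfies*
$$\tilde\mu(t)<M(\min\{t,\ell\})-M(i)\qquad\text{for all } i<t\le\ell+\Delta.\tag{6}$$
*Then the decoder does not output the zero path.*

*Proof.* Suppose that it does. By (P3), the zero prefix of length $t$ is expanded for each $t\le\ell+\Delta$, and $\ell_{\max}<t+\Delta$ at that moment.

Let $\nu_t$ be the node of the given path at level $t$, and put $d_t=M(i)+\tilde\mu(t)$. We show by induction that $\nu_t$ is expanded with metric at most $d_t$. This holds for $t=i$. Suppose that it holds for $t-1$. By (P2), either it already holds for $t$, or the Open Stack holds a path to $\nu_t$ with metric at most $d_t<M(t)$. By (P1), such a path becomes the top path before the zero prefix of length $t$ does. At that time $\ell_{\max}<t+\Delta$, so it is expanded.

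Hence $\nu_{\ell+\Delta}$ is expanded with metric less than $M(\ell)$. By (P1), this precedes the expansion of the zero prefix of length $\ell$. So $\ell_{\max}\ge\ell+\Delta$ at that expansion, which is a contradiction. ∎

## IV. Analysis of the Necessary and Sufficient Early-Elimination Window

### A. The Elimination Exponent

For $\rho>0$ and $\theta\ge0$, put
$$g(\rho,\theta,z)\triangleq\left(\frac{1+e^{-\theta|z|/\rho}}{2}\right)^{\rho},$$
and put $g(0,\theta,z)\triangleq1$. Define
$$A(\rho,\theta)\triangleq-\log\mathbb E\big[e^{\theta Z^-}g(\rho,\theta,Z)\big]-\rho R,\qquad B(\sigma,\theta)\triangleq-\log\mathbb E\big[g(\sigma,\theta,Z)\big]-\sigma R,$$
where $A$ may equal $-\infty$. The function $A$ will account for the levels on which both paths collect metric. The function $B$ will account for the $\Delta$ further levels of the competitor. The elimination exponent is
$$\boxed{E_*(R)\triangleq\max\{B(\sigma,\theta):\ 0\le\sigma\le\rho\le1,\ \theta\ge0,\ A(\rho,\theta)\ge0\}.}\tag{7}$$

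We need a variational form of $A$ and $B$. A *test law* $Q$ is a law of a pair $(Z,X)\in\mathbb R\times\{0,1\}$ whose marginal $Q_Z$ has bounded support and a bounded density with respect to $P$. Write $q(x|z)$ for its conditional law, and set
$$D(Q)=D(Q_Z\|P),\quad I(Q)=\mathbb E_Q\log[2q(X|Z)],\quad a(Q)=\mathbb E_QZ^-,\quad b(Q)=\mathbb E_Q\,\mu(X,Z).$$
Test laws form a convex set. On it, these four functions are finite and nonnegative, $D$ and $I$ are convex, and $a$ and $b$ are affine. Moreover,
$$A(\rho,\theta)=\inf_Q\,[D+\rho(I-R)+\theta(b-a)],\qquad B(\sigma,\theta)=\inf_Q\,[D+\sigma(I-R)+\theta b].\tag{8}$$
To see this, apply the Gibbs variational principle twice. For fixed $z$, the minimum of $\sum_xq(x|z)[\rho\log 2q(x|z)+\theta\mu(x,z)]$ is $-\log g(\rho,\theta,z)$. Then minimize over $Q_Z$ supported on $[-K,K]$, and let $K\to\infty$ by monotone convergence. In particular, $A$ and $B$ are jointly concave.

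**Lemma 3.**

*(a) $A(\rho,\theta)\le E_0(\rho)-\rho R$ for all $\rho,\theta\ge0$, with equality at $\theta=\rho/(1+\rho)$.*

*(b) The maximum in (7) is attained and positive. Every maximizer has $\sigma>0$ and $0<\theta<1$.*

*(c) There is $\lambda_0>0$ such that*
$$\lambda_0A(\rho,\theta)+B(\sigma,\theta)\le E_*(R)\tag{9}$$
*for all $\theta\ge0$ and $0\le\sigma\le\rho\le1$. If $R\ge R_0$, the restriction $\rho\le1$ can be dropped.*

*(d) $E_*(R)>\max_{0\le\rho\le\rho_R}B\big(\rho,\rho/(1+\rho)\big)$.*

*Proof.* The symmetry of $P$ gives
$$\mathbb E\big[e^{\theta Z^-}g(\rho,\theta,Z)\big]=\mathbb E\left[g(\rho,\theta,Z)\,\frac{1+e^{-(1-\theta)|Z|}}{1+e^{-|Z|}}\right].\tag{10}$$

(a) The case $\rho=0$ is clear. For $\rho>0$, Hölder's inequality gives
$$(1+e^{-\theta|z|/\rho})^\rho\,(1+e^{-(1-\theta)|z|})\ge(1+e^{-|z|/(1+\rho)})^{1+\rho},$$
with equality at $\theta=\rho/(1+\rho)$. Now compare (10) with (1).

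(b) For $\rho\le1$, Jensen's inequality gives $g(\rho,1,z)\ge(1+e^{-|z|})/2$. By (10), $A(\rho,1)\le-\rho R$, and also $A(0,1)<0$. Since $A(\rho,\cdot)$ is concave with a maximum at $\rho/(1+\rho)<1$, it is negative for all $\theta\ge1$. On $\theta\le1$, both $A$ and $B$ are continuous by dominated convergence, so the maximum in (7) is attained. For small $\rho=\sigma>0$ and $\theta=\rho/(1+\rho)$, we have $B\ge A>0$ by (a) and $R<C$. Finally, $B\le0$ if $\sigma=0$ or $\theta=0$.

(c) Problem (7) is a concave program, and we have just found a point with $A>0$. The Lagrange multiplier theorem [16, §8.3] gives $\lambda_0\ge0$ such that (9) holds wherever $A$ is finite. We cannot have $\lambda_0=0$, because slightly increasing $\theta$ at a maximizer increases $B$ and keeps $A$ finite. Hence (9) also holds where $A=-\infty$. If $R\ge R_0$, then (a) shows that $A\ge0$ forces $\rho\le\rho_R\le1$. The same argument then applies to (7) without the restriction $\rho\le1$.

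(d) The points on the right are feasible. If one of them attained $E_*(R)$, it would have $\rho>0$ and would maximize the left side of (9). At that point, however, $\partial_\theta A=0$ by (a), whereas $\partial_\theta B>0$. ∎

The right side of (d) is the result of the customary choice $\sigma=\rho$, $\theta=\rho/(1+\rho)$. This is the choice of parameters made in [1].

### B. Upper Bound on the Additional Error

**Theorem 1.** *For all $L,m,\Delta\ge1$,*
$$\overline{P_{e,E}}\le L(L+m)\,e^{-n\Delta E_*(R)}.\tag{11}$$

*Proof.* Condition on the code, the received vector and the output. If the output is ML, nothing is lost against ML decoding. Otherwise, the loss in the probability of being correct is at most the largest posterior probability of a path. This is at most the posterior probability that the transmitted path is ML. So $P_{e,E}$ is at most the probability of the hypothesis of Lemma 1.

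Fix $i<\ell$, and let $(\rho,\sigma,\theta)$ be a maximizer of (7). Split each path described in Lemma 1 at level $\ell$ into a first part $v$ and a continuation $w$. There are at most $e^{n(\ell-i)R}$ first parts, each with at most $e^{n\Delta R}$ continuations. All register contents on these paths are nonzero. Put
$$Y_v=\sum_we^{-\theta\mu(w)/\sigma},\qquad Y=\sum_ve^{-\theta\mu(v)/\rho}\,Y_v^{\sigma/\rho}.$$
If some path has $\mu(v)+\mu(w)\le M(\ell)-M(i)$, then $e^{\theta[M(\ell)-M(i)]}Y^\rho\ge1$.

Fix the log-likelihood ratios and average over the code. The variables $\mu(v)$ and $Y_v$ depend on different matrices $G_t$, so they are independent. Jensen's inequality, used with the powers $\rho\le1$ and $\sigma/\rho\le1$, gives
$$\begin{aligned}\overline{Y^\rho}&\le\Big(\sum_v\overline{e^{-\theta\mu(v)/\rho}}\;\big(\overline{Y_v}\big)^{\sigma/\rho}\Big)^\rho\\&\le e^{\rho n(\ell-i)R+\sigma n\Delta R}\prod_{j=ni+1}^{n\ell}g(\rho,\theta,z_j)\prod_{j=n\ell+1}^{n(\ell+\Delta)}g(\sigma,\theta,z_j).\end{aligned}$$
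Multiply by $e^{\theta[M(\ell)-M(i)]}$ and average over the $z_j$. The probability for the pair $(i,\ell)$ is then at most
$$e^{-n(\ell-i)A(\rho,\theta)-n\Delta B(\sigma,\theta)}\le e^{-n\Delta E_*(R)}.$$
There are at most $L(L+m)$ pairs. ∎

Since (11) is non-asymptotic, it also applies in the limit $n\to\infty$ with fixed $m$, $\Delta$ and $R$ that is used in [1].

### C. The Dominant Error Event

The competitor in the converse will follow a test law $Q_1$ for about $\lambda\Delta$ levels and a test law $Q_2$ for $\Delta$ more. Write $D_1=D(Q_1)$, $I_2=I(Q_2)$, and so on. Put
$$\alpha=\lambda(I_1-R),\quad\beta=I_2-R,\quad J=\max\{0,\alpha,\alpha+\beta\},\quad\gamma=\lambda(b_1-a_1)+b_2.$$
The quantity $\lambda D_1+D_2$ will be the cost of the unusual noise, and $J$ the cost of finding the competitor in the code. The condition $\gamma\le0$ says that the competitor ends with a metric no larger than that of the correct path $\Delta$ levels earlier.

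**Lemma 4.** *For every $\eta>0$ there are $\lambda>0$ and test laws $Q_1,Q_2$ with*
$$\gamma\le0,\qquad\lambda D_1+D_2+J\le E_*(R)+\eta.\tag{12}$$
*If $R\ge R_0$, they can be chosen with $J=0$. Any such choice satisfies $b_1\le a_1$ and*
$$\lambda(R-I_1)\le R\,\frac{E_*(R)+\eta}{E_c(R)}.\tag{13}$$

*Proof.* Let $0<\eta'<1$ and $\Theta=(E_*(R)+1)/\eta'$. Put $\bar\rho=\Theta$ if $R\ge R_0$, and $\bar\rho=1$ otherwise. With $\lambda=\lambda_0$, consider
$$\Phi=\lambda D_1+D_2+\rho\alpha+\sigma\beta+\theta\gamma$$
on the compact convex set $0\le\sigma\le\rho\le\bar\rho$, $0\le\theta\le\Theta$. The function $\Phi$ is affine in $(\rho,\sigma,\theta)$ and convex in $(Q_1,Q_2)$. By Fan's minimax theorem [14], the maximum over the former and the infimum over the latter can be interchanged. From (8) and (9), we obtain test laws with
$$\max_{\rho,\sigma,\theta}\Phi=\lambda D_1+D_2+\bar\rho J+\Theta\gamma^+\le E_*(R)+\eta'.$$
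Hence $\lambda D_1+D_2+J\le E_*(R)+\eta'$ and $\gamma\le\eta'$. If $R\ge R_0$, then also $J\le\eta'$.

To remove the slack, fix a test law $Q_0$ that does not depend on $\eta'$. Its marginal is $P$ conditioned on a bounded interval of negative numbers having positive probability, and its conditional law is uniform. Then $I_0=0$ and $b_0=a_0/2>0$. Put $\omega=\eta'\max\{2/a_0,1/R\}$. Replace $Q_1$ by $(\lambda Q_1+\omega Q_0)/(\lambda+\omega)$ and $\lambda$ by $\lambda+\omega$.

By convexity, $\lambda D_1$ grows by at most $\omega D_0$, and $\alpha$ falls by at least $\omega R\ge\eta'$. Also $\gamma$ falls by $\omega a_0/2\ge\eta'$. Thus $\gamma\le0$, $J$ does not grow, and $J=0$ if $R\ge R_0$. A small enough $\eta'$ gives (12).

Finally, $\gamma\le0$ and $b_2\ge0$ imply $b_1\le a_1$. Apply (8) and Lemma 3(a) at $\rho=\rho_R$ and $\theta=\rho_R/(1+\rho_R)$. Since $\rho_R\le E_c(R)/R$ and $I_1\ge0$, this gives
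$$D_1\ge E_c(R)-\rho_RI_1\ge\frac{E_c(R)}{R}\,(R-I_1).$$
Together with (12), this proves (13). ∎

Inequality (13) is what will control the merging of paths. Assume that $\kappa E_*(R)<E_c(R)$. Fix $\eta>0$ with $\kappa(E_*(R)+\eta)<E_c(R)$, and fix $\lambda,Q_1,Q_2$ from Lemma 4. Let $[-K,K]$ contain the supports of both marginals. Put
$$\ell=\lfloor\lambda\Delta\rfloor,\qquad T=\ell+\Delta,\qquad\xi=\Delta^{2/3}.$$
By (3) and (13), for large $m$,
$$\ell(R-I_1)\le mR.\tag{14}$$
Constants in $O(\cdot)$ may depend on all these fixed choices.

Consider $T$ consecutive branch positions among the first $L$. Renumber them $1,\dots,T$, and measure $M(\cdot)$ from their start. Fix any starting state. For the matrices $G=(G_1,\dots,G_T)$ and the ratios $\boldsymbol z\in\mathbb R^{nT}$, let
$$\Gamma(G,\boldsymbol z)\triangleq\min_{u_1,\dots,u_T}\ \max_{1\le t\le T}\big[\mu_u(t)-M(\min\{t,\ell\})\big],$$
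where $\mu_u(t)$ is the metric of the first $t$ branches of the path with inputs $u$.

**Lemma 5.** *For large $m$ there is a set $\mathcal Z\subseteq[-K,K]^{nT}$ such that*
$$P^{nT}(\mathcal Z)\ge e^{-n\Delta(\lambda D_1+D_2)-O(\xi)},\tag{15}$$
*and, uniformly in $\boldsymbol z\in\mathcal Z$,*
$$\Pr_G\{\Gamma(G,\boldsymbol z)\le3\xi\}\ge e^{-n\Delta J-O(\xi)}.\tag{16}$$

*Proof.* *Choice of the noise.* Draw independent pairs $(z_j,x_j)$, from $Q_1$ on the first $\ell$ branches and from $Q_2$ on the others. Let $q_j$ and $f_j$ be the conditional law and the density $dQ_Z/dP$ in force at position $j$. Consider the four sequences
$$\log[2q_j(x_j|z_j)],\qquad\mu(x_j,z_j),\qquad z_j^-,\qquad\log f_j(z_j).$$
Call $(\boldsymbol z,\boldsymbol x)$ *regular* if every partial sum of each sequence is within $\xi$ of its mean. All terms have finite variance. By Kolmogorov's maximal inequality, the pair is regular with probability $1-O(T/\xi^2)=1-o(1)$.

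Let $\mathcal Z$ be the set of $\boldsymbol z\in[-K,K]^{nT}$ for which the conditional probability of regularity is at least $1/2$. Under the test laws, $\mathcal Z$ has probability $1-o(1)$. On $\mathcal Z$ we have $\prod_jf_j(z_j)\le e^{n(\ell D_1+\Delta D_2)+\xi}$. This gives (15).

For a regular pair, the metric of $\boldsymbol x$ up to level $t$ minus $M(\min\{t,\ell\})$ is at most its mean plus $2\xi$. For $t\le\ell$, the mean is $nt(b_1-a_1)\le0$. For $t>\ell$, it is at most $n\Delta\gamma+O(1)\le O(1)$. So, for $\boldsymbol z\in\mathcal Z$, it suffices to find a path whose label forms a regular pair with $\boldsymbol z$.

*First moment.* Let $\mathcal U$ be the set of input sequences in which the first bit of $u_t$ is 1 for $t=1,\,m+2,\,2m+3,\dots$. Their register contents are all nonzero. Since $T=O(m)$, we have $|\mathcal U|\ge2^{kT-O(1)}$. Put
$$w(\boldsymbol x)=\mathbf 1\{(\boldsymbol z,\boldsymbol x)\text{ is regular}\}\prod_j2q_j(x_j|z_j),\qquad W=\sum_{u\in\mathcal U}w(\boldsymbol x(u)),$$
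where $\boldsymbol x(u)$ is the label of the path $u$. Each label is uniform, so $\overline W\ge|\mathcal U|/2$.

*Second moment.* For $u,u'\in\mathcal U$, let $S$ be the set of branch positions at which their register contents agree. Let $r$ be the number of maximal intervals of $S$ that do not contain position 1.

If $[s,e]$ is such an interval, then $u$ and $u'$ agree on $[s-m,e]$ and differ at $s-m-1\ge1$. These enlarged intervals are therefore disjoint from each other and from the initial interval of $S$, if there is one. It follows that $r\le T/(m+1)=O(1)$, so only $T^{O(1)}$ sets $S$ occur. It also follows that, given $u$ and $S$, there are at most
$$2^{k(T-|S|-rm)}=2^{kT}e^{-nR(|S|+rm)}$$
choices of $u'$.

The two labels coincide on $S$ and are otherwise independent and uniform. Drop the indicator for $u'$ and sum over its label outside $S$. With $I_{(t)}=I_1$ for $t\le\ell$ and $I_{(t)}=I_2$ for $t>\ell$, this gives
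$$\begin{aligned}\overline{w(\boldsymbol x(u))\,w(\boldsymbol x(u'))}&\le\sum_{\boldsymbol x}2^{-nT}w(\boldsymbol x)\prod_{j\text{ on the branches of }S}2q_j(x_j|z_j)\\&\le\exp\Big\{n\sum_{t\in S}I_{(t)}+2\xi(r+1)\Big\}.\end{aligned}$$
The last step uses regularity on each interval of $S$. Consequently,
$$\frac{\overline{W^2}}{(\overline W)^2}\le e^{O(\xi)}\max_Se^{nV(S)},\qquad V(S)\triangleq\sum_{t\in S}(I_{(t)}-R)-rmR.$$

Put $\alpha'=\ell(I_1-R)$ and $\beta'=\Delta(I_2-R)$. If $r=0$, then $S$ is empty or an initial interval, so $V(S)\le\max\{0,\alpha',\alpha'+\beta'\}$. If $r\ge1$, then (14) gives $\alpha'\ge-mR$, and hence
$$V(S)\le(\alpha')^++(\beta')^+-mR\le\alpha'+(\beta')^+ .$$
In both cases $V(S)\le\Delta J+O(1)$. Now (16) follows from $\Pr\{W>0\}\ge(\overline W)^2/\overline{W^2}$. ∎

### D. Lower Bound on the Decoding Error

**Theorem 2.** *Assume (3) and $\kappa E_*(R)<E_c(R)$. Then*
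$$\overline{P_e}\ge e^{-n\Delta E_*(R)-o(m)}.$$
*If also $R\ge R_0$, then for each $\eta>0$ the fraction of codes with $P_e\ge e^{-n\Delta(E_*(R)+\eta)}$ tends to one.*

*Proof.* Keep the choices made before Lemma 5, and put $h=\lceil\Delta^{9/10}\rceil$. Consider a segment of $h+T$ consecutive branch positions among the first $L$. Its first $h$ branches will give the competitor a head start.

Let the competitor leave the zero state at the beginning of the segment, with $h$ all-one input blocks. Its label on these branches is uniform. Let $H$ be the event that its first branch label is nonzero and its label has weight at least $nh/4$. Then $\Pr(H)\ge1/3$ for large $m$.

Fix $c,p>0$ with $P(Z\le-c)\ge p$ and $P(Z\ge0)\ge p$. Given any code in $H$, the following noise event has probability at least $p^{nh}=e^{-o(m)}$: we have $z_j\le-c$ wherever this label is 1, and $z_j\ge0$ wherever it is 0. On this event the competitor collects no metric. The zero path collects at least $c$ on the first branch and at least $cnh/4$ over the $h$ branches.

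Define $\Gamma$ on the remaining $T$ branches, starting from the state reached by the competitor. This state is deterministic. The matrices and the noise on these branches are independent of those on the first $h$. If
$$\Gamma<cnh/4,\tag{17}$$
then a path attaining $\Gamma$ extends the competitor to one that satisfies (6), with the elimination level lying $h+\ell$ levels into the segment. By Lemma 2, the decoder errs.

Since $3\xi<cnh/4$ for large $m$, Lemma 5 and (12) give
$$\overline{P_e}\ge\tfrac13\,p^{nh}e^{-n\Delta(\lambda D_1+D_2+J)-O(\xi)}\ge e^{-n\Delta(E_*(R)+\eta)-o(m)}.$$
As $\eta$ may be arbitrarily small, the first claim follows.

Now let $R\ge R_0$, and take $J=0$ in Lemma 4. Fix $\boldsymbol z\in\mathcal Z$. Changing one of the independent matrices $G_1,\dots,G_T$ changes $\Gamma$ by at most $nK$. McDiarmid's inequality [15] therefore gives
$$\Pr_G\{|\Gamma-\overline\Gamma|\ge\Delta^{7/8}\}\le2\exp\left\{-\frac{2\Delta^{7/4}}{Tn^2K^2}\right\}=e^{-\Omega(\Delta^{3/4})}.$$
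For large $m$, this is smaller than the lower bound $e^{-O(\Delta^{2/3})}$ in (16). Hence $\overline\Gamma\le3\xi+\Delta^{7/8}$. Since $7/8<9/10$, condition (17) holds with probability $1-o(1)$ over $G$, uniformly in $\boldsymbol z\in\mathcal Z$.

By Markov's inequality, with probability $1-o(1)$ over $G$, condition (17) holds on a subset of $\mathcal Z$ that carries at least half of its $P^{nT}$-measure. Call the segment *weak* if this happens and $H$ occurs. A segment is weak with probability at least $1/4$ for large $m$. By (15) and (12), a code with one weak segment has
$$P_e\ge\tfrac12\,p^{nh}P^{nT}(\mathcal Z)\ge e^{-n\Delta(E_*(R)+\eta)-o(m)}.$$
There are $\lfloor L/(h+T)\rfloor\to\infty$ disjoint segments, and they are weak independently of one another. So a weak segment exists with probability tending to one. Using $\eta/2$ in place of $\eta$ gives the second claim. ∎

### E. The Critical Window

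**Theorem 3.** *Assume the model of Section II-A and the limit (3), and put*
$$\kappa_*(R)\triangleq E_c(R)/E_*(R).$$

*(a) For every $0<R<C$,*
$$\lim-\frac{\log\overline{P_e}}{n(m+1)}=\min\{E_c(R),\ \kappa E_*(R)\}.\tag{18}$$
*The ratio $\overline{P_{e,E}}/\overline{P_{e,c}}$ decays exponentially in $m$ if $\kappa>\kappa_*(R)$, and grows exponentially in $m$ if $\kappa<\kappa_*(R)$.*

*(b) If $R_0\le R<C$, then $-\log P_e/(n(m+1))$ converges in probability to the right side of (18). The two statements about the ratio hold for $P_{e,E}/P_{e,c}$, for a fraction of the codes that tends to one.*

*Proof.* By (4) and Theorem 1,
$$\overline{P_e}\le e^{-nmE_c(R)+o(m)}+e^{-n\Delta E_*(R)+o(m)}.$$
The matching lower bound follows from $P_e\ge P_{e,c}$ and (4) when $\kappa\ge\kappa_*$, and from Theorem 2 when $\kappa<\kappa_*$. For $\kappa>\kappa_*$, the ratio is bounded by (11) and (4). For $\kappa<\kappa_*$, it equals $\overline{P_e}/\overline{P_{e,c}}-1$, which grows exponentially by (18) and (4).

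For (b), Markov's inequality shows that $P_{e,c}\le m\overline{P_{e,c}}$ and $P_{e,E}\le m\overline{P_{e,E}}$ with probability at least $1-2/m$. The required lower bounds are (5) and the second part of Theorem 2. ∎

## V. Numerical Evaluation of the Early-Elimination Window

For the BSC with crossover probability $\epsilon<1/2$, formula (7) reduces to a single equation. Let $h_b$ be the binary entropy function, and let $\delta\in(\epsilon,1/2)$ solve $h_b(\delta)=\log2-R$. Put $y=\theta\log[(1-\epsilon)/\epsilon]$ and $y_\delta=\log[(1-\delta)/\delta]$. Then
$$B(\sigma,\theta)=\sigma\big[h_b(\delta)-\log(1+e^{-y/\sigma})\big],\qquad A(\rho,\theta)=B(\rho,\theta)-\log(1-\epsilon+\epsilon e^y).$$
The maximum of $B$ over $\sigma\ge0$ is $\delta y$, attained at $\sigma=y/y_\delta$. Let $y_0$ be the positive root of
$$1-\epsilon+\epsilon e^{y}=e^{\delta y}.$$
Every feasible point has $y\le y_0$. The point $y=y_0$, $\sigma=\rho=y_0/y_\delta$ has $A=0$. Therefore
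$$E_*(R)=\delta y_0\qquad\text{whenever } y_0\le y_\delta .$$
By Lemma 3(a), this condition holds at every $R\ge R_0$. It also holds in both examples of [1], for which the values are as follows.

| $\epsilon$ | $k/n$ | $\delta$ | $y_0$ | $E_*$ (bits) | $E_c$ (bits) | $\kappa_*$ | Reported earlier |
|---|---|---|---|---|---|---|---|
| 0.045 | 1/2 | 0.1100 | 1.737 | 0.2757 | 0.4989 | **1.81** | 2.00 [1], 2.2 [3] |
| 0.095 | 1/3 | 0.1740 | 1.301 | 0.3266 | 0.3342 | **1.02** | 1.00 [1] |

The second row shows that, in the limit (3), the window 1.00 of [1] is slightly too small. The discrepancy comes from inequality (8) of [1], which replaces a comparison of metrics by a comparison of likelihoods. For paths of unequal lengths, this omits the factor $\prod_j\max_v\Pr(r_j|v)$ over the additional received symbols $r_j$. With that factor restored, the customary parameters give 2.30 and 1.28 for the two rows.

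For the AWGN channel, $Z$ is Gaussian with some mean $\nu$ and variance $2\nu$. The cutoff rate equals 1/2 bit at $\nu\approx3.5255$ and 1/3 bit at $\nu\approx2.1282$. At these points the customary parameters give windows of about 3.1 and 1.7, close to the figures reported in [2]. Numerical integration at the single point $\rho=\sigma=0.8$, $\theta=0.576$ gives the following values.

| $k/n$ | $A$ (nats) | $B$ (nats) | $E_c$ (nats) | $\kappa_*$ | Reported in [2] |
|---|---|---|---|---|---|
| 1/2 | 0.0006 | 0.1447 | 0.3466 | **at most 2.40** | 3 |
| 1/3 | 0.0012 | 0.1665 | 0.2310 | **at most 1.39** | 1.7 |

Both examples use $\sigma=\rho$, but the nesting in (7) cannot be omitted in general. Consider a BSC with erasures, so that $|Z|$ takes the values 0 and $z_0>0$, and let $R_0\le R<C$. Suppose that a maximizer of (7) had $\sigma=\rho$. It would also maximize the left side of (9), and so $\partial_\rho A\le0\le\partial_\sigma B$. Direct differentiation gives
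$$\partial_\rho A=\pi_1\iota-R,\qquad\partial_\sigma B=\pi_2\iota-R,\qquad\iota=\log2-h_b\!\left(\frac1{1+e^{\theta z_0/\rho}}\right)>0.$$
Here $\pi_1$ and $\pi_2$ are the fractions of the expectations in $A$ and $B$ that come from $Z\ne0$. The factor $e^{\theta Z^-}$ makes $\pi_1>\pi_2$, which is a contradiction. On these channels, therefore, a single application of Gallager's technique ($\sigma=\rho$) is not tight for any $\theta$.

## VI. Concluding Remarks and Future Work

For random time-varying convolutional codes in the limit (3), the critical early-elimination window of the MLSDA is $E_c(R)/E_*(R)$ constraint lengths. No sharper analysis of this ensemble can lower it. At or above the cutoff rate, neither can the removal of any fixed fraction of bad codes.

Our results do not cover time-invariant codes, and they do not decide whether the additional error is negligible at $\kappa=\kappa_*$. It also remains open whether a specially designed code can attain the ML exponent with a smaller window than almost all codes need.
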